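# Convergence and rates of Weiszfeld type algorithms for a moving service facility without Sobolev assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of finding a trajectory in $L^p$ that minimizes an increasing, quasiconvex, continuously differentiable function $g$ of its distances to finitely many demand trajectories. Puerto and Rodríguez-Chía stated a convergence theorem for the hyperbolic Weiszfeld algorithm with $p\in(1,2]$, Sobolev data and a fixed smoothing parameter. We show that their statement needs a correction, either a quasiconcavity condition on $g$ or a backtracking step. With either correction we prove strong convergence for arbitrary $L^p$ data, and with backtracking for every $p\in(1,\infty)$. For $p\in(1,2]$ and noncollinear data, under the quasiconcavity condition, the smoothing parameter may decrease to zero at any speed: from every starting function the whole sequence converges to the solution of the unsmoothed problem. With a geometric decrease the convergence is linear, provided that the solution is not a demand function and, when $p<2$, that the data and the starting function satisfy a logarithmic integrability condition. Scaling the smoothing by the size of the data removes the latter condition. For backtracking these results hold without quasiconcavity, given a locally Lipschitz gradient and a suitable start.

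**Keywords** Location · Weber problem · Weiszfeld algorithm · Hyperbolic approximation · Linear convergence

## 1 Introduction

Single facility location models place a server as close as possible, in an aggregate sense, to a finite family of customers. When the customers move, the data and the decision variable become functions of time. Models of this kind were studied by Abdel-Malek (1985) and Drezner and Wesolowsky (1991). Puerto and Rodríguez-Chía (1999) extended the method of Weiszfeld (1937) to trajectories in $L^p$.

Puerto and Rodríguez-Chía (2006) replaced the sum of the distances by an increasing quasiconvex function $g$ and used the hyperbolic approximation of Eyster et al. (1973). Their main result, Theorem 4.1, asserts strong convergence to the solution of the smoothed problem. It assumes that $p\in(1,2]$, that the smoothing parameter is fixed, and that the demand and starting functions lie in $W^{1,p}$. For the unsmoothed problem they consider the accumulation points of a diagonal sequence, which is assumed to be bounded in $W^{1,p}$. No rate is given.

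More is known in finite dimension. Smoothed problems were treated by Morris and Verdini (1979), Morris (1981), Frenk et al. (1994) and, for $p>2$, Rodríguez-Chía and Valero-Franco (2013). Without smoothing, Brimberg and Love (1993) proved convergence for $p\in[1,2]$ provided that no iterate is a singular point of the iteration. Linear rates go back to Katz (1974) and Voss and Eckhardt (1980), and Brimberg and Love (1992) gave a local analysis for $l_p$ distances. Recently, Lai et al. (2025) introduced special steps at singular points. They prove convergence to the minimizer when there is a nonsingular cluster point, and they observe a linear rate numerically.

In function spaces, Eckhardt (1980) applied the method to variational problems of Weber type. Reducing the smoothing during the iteration is a familiar idea in reweighted least squares (Daubechies et al. 2010). For the $p$-Poisson problem, Diening et al. (2020) obtain an algebraic rate in this way.

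Our starting point is that the theorem of Puerto and Rodríguez-Chía (2006) does not hold for all the functions $g$ that it admits (Example 4.1). Its proof uses the quasiconcavity of $\varphi(u)=g(u_1^{1/p},\dots,u_N^{1/p})$, which does not follow from the hypotheses. We therefore consider two step rules. Rule U is their iteration, for $p\le2$ and quasiconcave $\varphi$. Rule B adds backtracking and needs neither restriction. We prove the following.

1. With fixed smoothing, both rules converge strongly for arbitrary demand and starting functions in $L^p$ (Theorem 4.1).
2. For noncollinear data and *any* nonincreasing sequence of positive smoothing parameters tending to zero, the whole sequence converges strongly to the solution of the unsmoothed problem (Theorem 4.2). Rule U may start anywhere. Rule B needs a locally Lipschitz gradient and a start that is better than every demand function.
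3. The convergence is linear in case 1, again with a locally Lipschitz gradient for Rule B. It is linear in case 2 if $p\le2$, the smoothing decreases geometrically and the solution is not a demand function (Theorem 4.3). For $p<2$ both rates assume a logarithmic integrability condition. For the unsmoothed problem we remove that condition by rescaling the smoothing (Corollary 4.1).

Here linear convergence means an error bound $C\rho^q$ after $q$ steps, where $C$ and $\rho<1$ depend on the instance. To our knowledge, for $p<2$ the results on the unsmoothed problem are new even in finite dimension.

The main difficulty is that, for $p<2$, an iterate hardly moves at those instants at which it is close to a demand function. The set of such instants can keep changing, and no compactness is available to control it. We show that its effect on the objective has order $p/(p-1)>2$, so that it is dominated by the quadratic growth of the objective.

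Section 2 states the model and the growth estimates. Section 3 describes the algorithm and its behavior at a single instant. Section 4 contains the convergence theorems and three examples showing their limits. Section 5 closes the paper, and an Appendix collects some elementary facts.

## 2 Model formulation and preliminary results

Let $(\Omega,\mu)$ be a measure space with $0<\mu(\Omega)<\infty$. Let $1<p<\infty$, $p'=p/(p-1)$, $X_p=L^p(\mu)$ and $\ell=\mu(\Omega)^{1/p}$. The space of trajectories $L^p(I,\mathbb R^m)$ corresponds to $\Omega=I\times\{1,\dots,m\}$, and the static problem to a finite $\Omega$. Integrals without limits are taken over $\Omega$, and $|\cdot|$ is the Euclidean norm.

Let $A=\{a_1,\dots,a_N\}\subset X_p$ be a set of distinct demand functions. For $u\in\mathbb R$ and $\varepsilon\ge0$ put
$$\xi_\varepsilon(u)=(u^2+\varepsilon^2)^{1/2},\qquad \psi_\varepsilon(u)=\xi_\varepsilon(u)^{p-2}u,\qquad \psi_0(0)=0 .$$
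We consider the problems
$$\min_{x\in X_p} f_\varepsilon(x):=g(d_\varepsilon(x)),\qquad d_{\varepsilon,i}(x)=\|\xi_\varepsilon(x-a_i)\|_p,\quad i=1,\dots,N. \tag{1}$$
The unsmoothed location problem is the case $\varepsilon=0$.

We fix a starting function $x^0\in X_p$ and a nonincreasing sequence of positive numbers $\varepsilon_q$, $q\ge0$, with limit $\bar\varepsilon\geq0$. The following hypotheses hold throughout.

**(H1)** The function $g$ is quasiconvex and continuously differentiable on $\mathbb R^N_+$, and $\partial_ig(z)>0$ whenever $z_i>0$.

**(H2)** If $\bar\varepsilon=0$, then $A$ is not contained in a line of $X_p$.

Fix finite valued representatives of $x^0$ and the $a_i$. Let $J(t)$ be the smallest closed interval containing $x^0(t),a_1(t),\dots,a_N(t)$, and put
$$K=\{x\in X_p: x(t)\in J(t)\ \text{a.e.}\},\qquad D(t)=\operatorname{length}J(t)+\varepsilon_0,\qquad M=\|D\|_p .$$
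For $x\in K$ and $\varepsilon\in[\bar\varepsilon,\varepsilon_0]$ we have $\xi_\varepsilon(x-a_i)\le D$ and $d_\varepsilon(x)\in[0,M]^N$. Given $\eta>0$, we call such a pair $(x,\varepsilon)$ *$\eta$-regular* if $\min_i d_{\varepsilon,i}(x)\ge\eta$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem, $x^0$, the sequence $(\varepsilon_q)$ and $\eta$. They do not depend on $q$, $t$ or the particular pair $(x,\varepsilon)$.

The number $d_{\varepsilon,i}(x)$ is the norm of $(x-a_i,\varepsilon)$ in $L^p(\mu;\mathbb R^2)$. It is therefore convex in $x$, and
$$|d_{\varepsilon,i}(x)-d_{\varepsilon',i}(y)|\le\|x-y\|_p+\ell|\varepsilon-\varepsilon'|. \tag{2}$$
Moreover, for $x,y\in K$ and $\varepsilon\in[\bar\varepsilon,\varepsilon_0]$,
$$\min\{d_{\varepsilon,j}(x),d_{\varepsilon,j}(y)\}\ge c\quad\text{for some } j. \tag{3}$$
This is clear if $\bar\varepsilon>0$. Otherwise $N\ge3$, and each of $x,y$ is close to at most one demand function. In particular, $c\le|\nabla g(d_\varepsilon(x))|\le C$.

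For $z\ne0$ let $\nu(z)=\nabla g(z)/|\nabla g(z)|$. When $z=d_\varepsilon(x)$ has positive components, define
$$w_i=w_i(z)=\nu_i(z)z_i^{1-p},\qquad G=\sum_iw_i\psi_\varepsilon(x-a_i),\qquad H=\sum_iw_i\,\xi_\varepsilon(x-a_i)^{p-2}, \tag{4}$$
where $H$ is used only for $\varepsilon>0$. The gradient of $d_{\varepsilon,i}$ at $x$ is $z_i^{1-p}\psi_\varepsilon(x-a_i)$, which has norm at most one in $L^{p'}$. Hence $\nabla f_\varepsilon(x)=|\nabla g(z)|\,G$ and $\|G\|_{p'}\le\sqrt N$. At $\eta$-regular pairs, $c\le\nu_i,w_i\le C$ and $|G|\le CD^{p-1}$.

Our first lemma takes the place of the compact Sobolev embedding.

**Lemma 2.1** *The function $f_{\bar\varepsilon}$ has a unique minimizer $x^*$, which belongs to $K$. Every minimizing sequence contained in $K$ converges strongly to $x^*$.*

*Proof* Write $d=d_{\bar\varepsilon}$. Projecting $x(t)$ onto $J(t)$ increases no $d_i$, so the infima over $K$ and $X_p$ agree. A minimizing sequence in $K$ has a subsequence $y^k$ that converges weakly to some $y\in K$, with $d(y^k)\to z$. Then $d(y)\le z$ componentwise. Since $g$ is strictly increasing in each variable, $y$ is optimal and $d(y)=z$. Lemma 5.1(2), applied to $(y^k-a_1,\bar\varepsilon)$, gives $y^k\to y$ strongly.

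It remains to prove uniqueness. Let $x\ne y$ be minimizers. Monotonicity and quasiconvexity force $d(\frac{x+y}2)=\frac12(d(x)+d(y))$. By strict convexity of the norm, $(x-a_i,\bar\varepsilon)$ and $(y-a_i,\bar\varepsilon)$ are proportional for every $i$. If $\bar\varepsilon>0$, this gives $x=y$. If $\bar\varepsilon=0$, it places $A$ on the line through $x$ and $y$. Both conclusions are impossible. □

We write $z^*=d_{\bar\varepsilon}(x^*)$ and $\mathbf 1=(1,\dots,1)$.

**Lemma 2.2** *Let $z,z'\in[0,M]^N$, $z\neq0$ and $g(z')\le g(z)$.*

(a) *We have $g(z)-g(z')\le C\,\nu(z)\cdot(z-z')$.*

(b) *If $z,z'\in[\eta,M]^N$, then $\nu(z')\cdot(z-z')\le C(g(z)-g(z'))$.*

*Proof* (a) Let $L$ be the maximum of $\sum_i\partial_ig$ on $[0,2M]^N$, and let $\tau=(g(z)-g(z'))/L\le M$. Then $g(z'+\tau\mathbf 1)\le g(z)$. Lemma 5.1(1) gives $\nu(z)\cdot(z-z')\ge\tau\,\nu(z)\cdot\mathbf 1\ge\tau$.

(b) Let $L'>0$ be the minimum of $\sum_i\partial_ig$ on $[\eta/2,M]^N$, and let $\tau=(g(z)-g(z'))/L'$. If $\tau\le\eta/2$, then $g(z-\tau\mathbf 1)\le g(z')$, and so $\nu(z')\cdot(z-z')\le\sqrt N\tau$. If $\tau>\eta/2$, use $|z-z'|\le\sqrt NM$. □

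The next lemma is the growth estimate. Expressions of the form $(\xi+|h|)^{p-2}h^2$ are standard in the analysis of the $p$-Laplacian; see Diening et al. (2020).

**Lemma 2.3** *Assume that $\bar\varepsilon>0$ or $p\le2$. Let $(x,\varepsilon)$ be $\eta$-regular with $\varepsilon>0$, let $z=d_\varepsilon(x)$, and let $x+h\in K$. Then*
$$\nu(z)\cdot(d_\varepsilon(x+h)-z)-\int Gh\ \ge\ c\sum_i\int(\xi_\varepsilon(x-a_i)+|h|)^{p-2}h^2\ \ge\ c\,\|h\|_p^{\max\{2,p\}}. \tag{5}$$

*Proof* The second inequality is immediate for $p\ge2$ and follows from Lemma 5.1(3) for $p<2$. For the first we may assume that $h$ is bounded, by truncation and Fatou's lemma. The convex functions $k_i(\theta)=d_{\varepsilon,i}(x+\theta h)$ are then of class $C^2$ on $[0,1]$. They satisfy $k_i\ge\eta/2$ on $[0,\theta_0]$, where $\theta_0=\eta/(2M)$.

Fix $\theta\in[0,\theta_0]$ and put $u_i=x+\theta h-a_i$. Write $\xi_i,\psi_i,\psi_i'$ for the values of $\xi_\varepsilon,\psi_\varepsilon,\psi_\varepsilon'$ at $u_i$. Differentiation gives
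$$k_i''=k_i^{1-p}\Big[\int\psi_i'h^2-(p-1)k_i^{-p}\Big(\int\psi_ih\Big)^2\Big]. \tag{6}$$
We claim that
$$\sum_ik_i''\ge c\sum_i\int\xi_i^{p-2}h^2. \tag{7}$$

Suppose first that $\bar\varepsilon>0$. By Lemma 5.2(1),
$$\frac{(p-1)\psi_i^2}{\psi_i'}=\xi_i^p\Big(1-\frac{\varepsilon^2}{(p-1)u_i^2+\varepsilon^2}\Big)\le\xi_i^p-\frac{\varepsilon^2}p\xi_i^{p-2}.$$
Since $\bar\varepsilon\le\xi_i\le D$, the integral of the right side is at most $(1-c)k_i^p$. The Cauchy–Schwarz inequality $(\int\psi_ih)^2\le\int\psi_i'h^2\int\psi_i^2/\psi_i'$ now yields $k_i''\ge c\int\psi_i'h^2$, and (7) follows.

Suppose next that $\bar\varepsilon=0$ and $p\le2$. Put $\kappa_i=k_i^{-p}\int\psi_ih$ and
$$\beta_i^2:=\int\xi_i^{p-2}\big((h-\kappa_iu_i)^2+\kappa_i^2\varepsilon^2\big)=\int\xi_i^{p-2}h^2-\kappa_i^2k_i^p,\qquad\beta=\max_i\beta_i .$$
As $\psi_i'\ge(p-1)\xi_i^{p-2}$, we have $k_i''\ge c\beta_i^2$. By Lemma 5.1(3), there is a constant $C_1$ such that
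$$\|h-\kappa_iu_i\|_p+|\kappa_i|\ell\varepsilon\le C_1\beta\quad\text{for all } i.$$
If $\|h\|_p>2C_1\beta$, then $|\kappa_i|M\ge\|h\|_p/2$. Every $a_i$ then lies within distance $2MC_1\beta/\|h\|_p$ of the line $x+\mathbb Rh$, and Lemma 5.1(4) bounds this quantity from below. Thus $\|h\|_p\le C\beta$ in all cases. It follows that
$$|\kappa_i|k_i\le|\kappa_i|(\|u_i\|_p+\ell\varepsilon)\le\|h\|_p+C_1\beta\le C\beta .$$
Hence $\int\xi_i^{p-2}h^2=\beta_i^2+\kappa_i^2k_i^p\le C\beta^2$, which proves (7).

The left side of (5) equals $\sum_i\nu_i(z)\int_0^1(1-\theta)k_i''\,d\theta$. By homogeneity, Fatou's lemma and compactness, for $(U,V)\in\mathbb R^2\times\mathbb R^2$ different from zero,
$$\int_0^{\theta_0}(1-\theta)|U+\theta V|^{p-2}d\theta\ge c(|U|+|V|)^{p-2}.$$
Apply this with $U=(x(t)-a_i(t),\varepsilon)$ and $V=(h(t),0)$, and use (7). □

Finally, we record the optimality test of Kuhn (1973) in our setting.

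**Lemma 2.4** *Let $\bar\varepsilon=0$, $\bar z=d_0(a_i)$ and $R_i=\sum_{j\ne i}\nu_j(\bar z)\bar z_j^{1-p}\psi_0(a_i-a_j)$. Then $a_i=x^*$ if and only if $\|R_i\|_{p'}\le\nu_i(\bar z)$. Otherwise $-\operatorname{sign}(R_i)|R_i|^{p'-1}$ is a descent direction for $f_0$ at $a_i$.*

*Proof* The directional derivative of $f_0$ at $a_i$ along $h$ is $|\nabla g(\bar z)|\,\big(\nu_i(\bar z)\|h\|_p+\int R_ih\big)$. If $\|R_i\|_{p'}>\nu_i(\bar z)$, it is negative in the stated direction. In the opposite case take $h=x^*-a_i$. Convexity of the distances gives $\nu(\bar z)\cdot(z^*-\bar z)\ge\nu_i(\bar z)\|h\|_p+\int R_ih\ge0$. Then $g(\bar z)\le g(z^*)$ by Lemma 2.2(a). □

## 3 The hyperbolic Weiszfeld algorithm with variable smoothing

For $\varepsilon>0$, the map of Puerto and Rodríguez-Chía (2006) is
$$T_\varepsilon(x)=\frac{\sum_iw_i\,\xi_\varepsilon(x-a_i)^{p-2}a_i}{\sum_iw_i\,\xi_\varepsilon(x-a_i)^{p-2}}=x-\frac GH . \tag{8}$$
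It sends $K$ into $K$. Put $s=T_\varepsilon(x)-x$ and $Q=\int Hs^2=\int G^2/H=-\int Gs$, so that $Q\le\sqrt NM$. We study the iteration
$$x^{q+1}=x^q+\lambda_q\big(T_{\varepsilon_q}(x^q)-x^q\big). \tag{9}$$
The symbols $z^q,w^q,s^q,G_q,H_q,Q_q$ refer to the pair $(x^q,\varepsilon_q)$. The step is chosen by one of two rules, and *the requirements of the rule in use are part of the hypotheses of every result below*.

**Rule U (unit steps).** Take $\lambda_q=1$. This rule requires that $p\le2$ and that $\varphi(u)=g(u_1^{1/p},\dots,u_N^{1/p})$ be quasiconcave on $(0,\infty)^N$.

**Rule B (backtracking, after Armijo 1966).** Take the largest $\lambda\in\{1,\frac12,\frac14,\dots\}$ such that
$$f_{\varepsilon_q}(x^q+\lambda s^q)\le f_{\varepsilon_q}(x^q)-\tfrac14\lambda|\nabla g(z^q)|Q_q . \tag{10}$$
If $\bar\varepsilon=0$, this rule requires that
$$f_{\varepsilon_0}(x^0)<\min_if_0(a_i). \tag{11}$$

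The step in Rule B exists because the derivative of $f_{\varepsilon_q}$ along $s^q$ is $-|\nabla g(z^q)|Q_q$, and $s^q=0$ if $Q_q=0$. Initializations like (11) are customary in the Euclidean case (Beck and Sabach 2015). By Lemma 2.4, either the best demand function is optimal, or a short step away from it and a small $\varepsilon_0$ give (11).

Some results need the following additional hypothesis.

**(L)** Either Rule U is used, or Rule B is used and $\nabla g$ is locally Lipschitz on $(0,\infty)^N$.

For example, let $g(z)=\sum_i\omega_iz_i^r$ with $\omega_i>0$ and $r\ge1$. Then (H1) and (L) hold, and Rule U is available when $r\le p\le2$.

Put $E_q=f_{\varepsilon_q}(x^q)-f_{\bar\varepsilon}(x^*)\ge0$. For Rule U, the next result makes quantitative the descent argument of Frenk et al. (1994), as adapted by Puerto and Rodríguez-Chía (2006).

**Proposition 3.1** *Under either rule, $Q_q\to0$ and*
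$$E_{q+1}\le E_q-c\lambda_qQ_q. \tag{12}$$
*Under (L), $\lambda_q\ge c$. Under Rule B, all pairs $(x^q,\varepsilon_q)$ are $\eta$-regular for a single $\eta>0$. If $p\le2$, then*
$$H_q\ge cD^{p-2}\quad\text{and}\quad\|s^q\|_p^2\le CQ_q. \tag{13}$$

*Proof* We omit the index $q$ where possible and write $z^+=d_\varepsilon(x+\lambda s)$ for $\lambda\in(0,1]$. Since $f_\varepsilon$ is nondecreasing in $\varepsilon$, it suffices to estimate $g(z)-g(z^+)$ in order to prove (12).

Let $p\le2$. Some $\nu_i(z)$ is at least $N^{-1/2}$, so some $w_i\ge c$. This gives the first part of (13), and Lemma 5.1(3) gives the second. Concavity of $r\mapsto r^{p/2}$ yields
$$\xi_\varepsilon(u+h)^p\le\xi_\varepsilon(u)^p+\tfrac p2\xi_\varepsilon(u)^{p-2}(2uh+h^2).$$
Therefore, with $C_2=1/2$,
$$\frac1p\sum_iw_i\big((z_i^+)^p-z_i^p\big)\le-\lambda Q+C_2\lambda^2Q. \tag{14}$$

*Rule U.* Assume $Q>0$, and let $u=(z_i^p)_i$ and $u^+=((z_i^+)^p)_i$. By (3), choose $j$ with $z_j,z_j^+\ge c$. Put $\tau=pQ/(4w_j)$, so that $cQ\le\tau\le C$, and let $e_j$ be the $j$th unit vector. The vector $\nabla\varphi(u)$ is a positive multiple of $w$. By (14), $\nabla\varphi(u)\cdot(u^++\tau e_j-u)<0$. Lemma 5.1(1) then gives the first inequality in
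$$\varphi(u)>\varphi(u^++\tau e_j)\ge\varphi(u^+)+c\tau .$$
The second holds because $\partial_j\varphi\ge c$ on the segment concerned. This proves (12), and hence $Q_q\to0$.

*Rule B.* Inequality (12) follows from (10). Regularity is clear if $\bar\varepsilon>0$. Otherwise it follows from $f_0(x^q)\le f_{\varepsilon_0}(x^0)$, condition (11) and the continuity of $f_0$.

For $p\le2$, (2) and (13) give $|z^+-z|\le C\lambda\sqrt Q$. For $p>2$, let $\Xi=\max_i\xi_\varepsilon(x-a_i)$. Then $|s|\le\Xi\le D$ and $\Xi^{p-2}\le CH$. Along the segment from $x$ to $x+s$, every $\xi_\varepsilon(\cdot-a_i)$ is at most $2\Xi$. Taylor's formula and Lemma 5.2(1) thus give (14) with some constant $C_2$. Also,
$$|z_i^+-z_i|\le z_i^{1-p}\,|(z_i^+)^p-z_i^p|\le C\lambda\int\Xi^{p-1}|s|\le C\lambda\sqrt Q$$
by the Cauchy–Schwarz inequality.

By convexity of $r\mapsto r^p$, the left side of (14) is at least $\nu(z)\cdot(z^+-z)$. Let $\varpi$ be the modulus of continuity of $\nabla g$ on $[0,M]^N$. For every $p$ we obtain
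$$\frac{g(z^+)-g(z)}{|\nabla g(z)|}\le-\lambda Q+C\lambda^2Q+C\lambda\sqrt Q\,\varpi(C\lambda\sqrt Q).$$
Thus $\lambda_q$ is bounded away from zero on any set of indices on which $Q_q$ is. Since $\sum\lambda_qQ_q<\infty$, we get $Q_q\to0$.

Under (L), let $\lambda\le\eta/(2M)$. Then $z,z^+\in[\eta/2,M]^N$, and the last term above can be replaced by $C\lambda^2Q$. So (10) holds for all $\lambda\le c$. □

The weights vary regularly under (L). For Rule U this needs no further smoothness, because the two convexity conditions bound the curvature of the level sets of $g$ from both sides.

**Lemma 3.1** *Under (L), for $z,z'\in[\eta,M]^N$,*
$$|w(z)-w(z')|\le C\big(|z-z'|+|g(z)-g(z')|^{1/2}\big).$$

*Proof* It suffices to prove the bound for $\Delta=|\nu-\nu'|$, where $\nu=\nu(z)$ and $\nu'=\nu(z')$. Only Rule U needs an argument. Assume $g(z')\le g(z)$ and $\Delta>0$. Put $y=z'+r(\nu-\nu')$, where $r\in(0,\eta/4]$ is a small constant. Taylor's formula gives
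$$\frac1p\sum_iw_i(z')\big(y_i^p-(z_i')^p\big)\le\nu'\cdot(y-z')+C|y-z'|^2=\big(-\tfrac r2+Cr^2\big)\Delta^2<0 .$$
Quasiconcavity of $\varphi$ gives $g(y)<g(z')\le g(z)$. Quasiconvexity of $g$ then gives $\nu\cdot(y-z)\le0$. By Lemma 2.2(b),
$$\tfrac r2\Delta^2\le\nu\cdot(z-z')\le\Delta|z-z'|+C(g(z)-g(z')),$$
and the bound follows. □

In the rest of this section $p<2$. For $t\in\Omega$ and $y\in J(t)$, put
$$\Phi_{q,t}(y)=\sum_iw_i^q\psi_{\varepsilon_q}(y-a_i(t)),$$
so that $G_q(t)=\Phi_{q,t}(x^q(t))$. Given a fixed positive vector $\bar w$, put $\bar\Phi_t(y)=\sum_i\bar w_i\psi_{\bar\varepsilon}(y-a_i(t))$. By Lemma 5.2(3) and $D\ge\varepsilon_0$,
$$|\Phi_{q,t}-\bar\Phi_t|\le C\big(|w^q-\bar w|+(\varepsilon_q-\bar\varepsilon)^{p-1}\big)D(t)^{p-1}\quad\text{on }J(t). \tag{15}$$
The next lemma bounds the total delay that the demand values can cause at one instant.

**Lemma 3.2** *Let $p<2$, assume (L), and let all pairs $(x^q,\varepsilon_q)$ be $\eta$-regular. There are constants $C,b>0$ and $\rho_0\in(0,1)$ with the following property. Let $t\in\Omega$, $n\ge0$ and $\delta>0$. Let $\Phi$ be a nondecreasing function on $J(t)$ such that $|\Phi_{q,t}-\Phi|\le\delta D(t)^{p-1}$ there for all $q\ge n$. Then, with $\Lambda_q(t)=\log(e+D(t)/\varepsilon_q)$,*
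$$|G_q(t)|\le CD(t)^{p-1}\big(\delta+\min\{1,\rho_0^{\,q-n}\Lambda_q(t)^b\}\big),\qquad q\ge n. \tag{16}$$
*Moreover, $\limsup_q|G_q(t)|\le C\delta D(t)^{p-1}$, however fast $\varepsilon_q$ decreases.*

*Proof* Divide $x^q(t)$, $a_i(t)$ and $\varepsilon_q$ by $D(t)$, keeping the numbers $w_i^q$ and $\lambda_q$. This preserves the scalar recursion, so we may assume $D(t)=1$. We omit $t$ and write $y_q=x^q(t)$. Let $\alpha_q$ be the demand value nearest to $y_q$, taking the smaller one in case of a tie. Put
$$\sigma_q=\xi_{\varepsilon_q}(y_q-\alpha_q),\qquad\zeta_q=|G_q|/\sigma_q^{p-1},\qquad h_q=y_{q+1}-y_q=-\lambda_qG_q/H_q .$$
We have $|G_q|\le C$ and $c\sigma_q^{p-2}\le H_q\le C\sigma_q^{p-2}$. Consequently $c\zeta_q\sigma_q\le|h_q|\le C\zeta_q\sigma_q$.

If $G_q\ne0$, write $\Phi_q(y_{q+1})=(1-\tau_q)G_q$. Then $\tau_q$ is $\lambda_q/H_q$ times the difference quotient of $\Phi_q$ between $y_q$ and $y_{q+1}$. Let $\xi_i$ and $\xi_i^+$ be the values of $\xi_{\varepsilon_q}(\cdot-a_i)$ at these two points. They satisfy
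$$\max\{\xi_i,|h_q|/2\}\le\max\{\xi_i,\xi_i^+\}\le(1+C\zeta_q)\xi_i .$$
Lemma 5.2(2) therefore gives
$$c(1+\zeta_q)^{p-2}\le\tau_q\le\min\{3-p,\ C\zeta_q^{p-2}\}. \tag{17}$$

Call $q$ *slow* if $\zeta_q>Z$. Here $Z\ge e$ is a large constant, and the conditions imposed on it below involve only $p$, $N$ and the bounds on $w_i^q$ and $\lambda_q$. By (17), there is $\kappa\in(0,1/5]$, depending on $Z$, such that $|\Phi_q(y_{q+1})|\le(1-2\kappa)|G_q|$ when $q$ is not slow. For every $q$ we have $|\Phi_q(y_{q+1})|\le|G_q|$.

Put $P_q=|\Phi(y_q)|$, so that $P_{q+1}\le P_q+2\delta$ for $q\ge n$. Call $q\ge n$ *active* if $P_q>2\delta/\kappa$; in that case $\delta<P_q/10$. If $q$ is active and not slow, then
$$P_{q+1}\le(1-2\kappa)P_q+2\delta\le(1-\kappa)P_q. \tag{18}$$

Let $q$ be active and slow, say with $\Phi(y_q)>0$. Then $G_q\ge0.9P_q$, so $y_{q+1}<y_q$. For large $Z$ we have $\tau_q\le1/2$, whence
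$$0<G_q/2-\delta\le\Phi(y_{q+1})\le\Phi(y_q).$$
The case $\Phi(y_q)<0$ is symmetric. Thus $\Phi(y_q)$ keeps its sign in this step, and $P_{q+1}\le P_q$. In addition, Lemma 5.2(3) gives, for large $Z$,
$$|\Phi(\alpha_q)-\Phi(y_q)|\le2\delta+C\sigma_q^{p-1}\le2\delta+C|G_q|/Z\le P_q/2 .$$
Therefore
$$\tfrac23|\Phi(\alpha_q)|\le P_q\le2|\Phi(\alpha_q)|. \tag{19}$$

Let $n'\in[n,\infty]$ be the first index that is not active. By induction, $P_q\le(2/\kappa+2)\delta$ for all $q\ge n'$. We now count the slow indices in $[n,n')$.

Group them into maximal runs of consecutive indices. By (18), the values of $P_q$ at the starts of successive runs decrease at least by the factor $1-\kappa$. By (19), these values lie in at most $N$ intervals whose endpoints have ratio $3$. So there are at most $C$ runs. Within a run $y_q$ is monotone, and hence $\alpha_q$ changes at most $N-1$ times. The slow indices thus form at most $C$ blocks of consecutive indices with constant $\alpha_q$.

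Let $q$ and $q+1$ belong to the same block. Then $|G_{q+1}|\le1.1P_{q+1}\le2|G_q|$. For large $Z$ we also have $\sigma_{q+1}\ge|h_q|-\sigma_q\ge c\zeta_q\sigma_q$, and so
$$\zeta_{q+1}\le C\zeta_q^{2-p}\le\zeta_q^{(3-p)/2}.$$
If the block starts at $k$, then $\log\zeta_k\le C\Lambda_k$ because $\sigma_k\ge\varepsilon_k$. Throughout the block $\log\zeta_q\ge1$. Since $(3-p)/2<1$, the block has length at most $C+C\log\Lambda_k$.

Hence $[n,n')$ contains finitely many slow indices, and at most $C+C\log\Lambda_q$ of them precede $q$. The first fact and (18) show that $n'<\infty$, which proves the last assertion. If $n$ is active, then $P_n\le|G_n|/0.9\le C$, and the second fact gives
$$P_q\le C(1-\kappa)^{q-n-C-C\log\Lambda_q}\quad\text{for } n\le q<n'.$$
Since $|G_q|\le\min\{C,P_q+\delta\}$, this proves (16). □

## 4 Convergence and rate of the algorithm

We begin with a criterion for convergence. Lemma 2.2(a) and (2) give
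$$E_q\le C\,\nu(z^q)\cdot\big(z^q-d_{\varepsilon_q}(x^*)\big)+C(\varepsilon_q-\bar\varepsilon). \tag{20}$$

**Lemma 4.1** *Suppose that the pairs $(x^q,\varepsilon_q)$ are $\eta$-regular along a subsequence. If $G_q\to0$ in measure along it, then $E_q\to0$ and the whole sequence $x^q$ converges strongly to $x^*$. The condition on $G_q$ holds automatically if $p\ge2$ or $\bar\varepsilon>0$.*

*Proof* By (20) and convexity of the distances, $E_q\le C\int G_q(x^q-x^*)+o(1)$. Along the subsequence the integrand is dominated by $CD^p$, so the integral tends to zero. Since $E_q$ is nonincreasing, $E_q\to0$. As $f_{\bar\varepsilon}\le f_{\varepsilon_q}$, Lemma 2.1 applies.

For the last assertion, $G_q^2/H_q\to0$ in $L^1$ by Proposition 3.1. Along the subsequence $H_q$ is bounded by a fixed finite function, namely $CD^{p-2}$ if $p\ge2$ and $C\bar\varepsilon^{\,p-2}$ otherwise. □

**Theorem 4.1** *Let $\bar\varepsilon>0$, as is the case for fixed smoothing, and let $a_1,\dots,a_N,x^0$ be arbitrary elements of $X_p$. Then (9) converges strongly to the unique minimizer of $f_{\bar\varepsilon}$. This holds under Rule B for every $p\in(1,\infty)$ and every $g$ satisfying (H1), and under Rule U whenever that rule is available.*

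*Proof* Every pair $(x^q,\varepsilon_q)$ is $\ell\bar\varepsilon$-regular, so Lemma 4.1 applies. □

We now let the smoothing vanish.

**Theorem 4.2** *Let $A\subset X_p$ be noncollinear, and let $(\varepsilon_q)$ be any nonincreasing sequence of positive numbers tending to zero. Assume one of the following:*

(a) *$p\in(1,2]$, $\varphi$ is quasiconcave, Rule U is used, and $x^0\in X_p$ is arbitrary;*

(b) *$p\in(1,\infty)$, $\nabla g$ is locally Lipschitz on $(0,\infty)^N$, Rule B is used, and (11) holds.*

*Then (9) converges strongly to the unique minimizer of $f_0$.*

*Proof* Hypothesis (L) holds, so $\sum_qQ_q<\infty$ by Proposition 3.1. For $p\le2$, monotone convergence and (13) give
$$\|s^q\|_p\to0,\qquad\text{and}\qquad G_q(t)^2/H_q(t)\to0,\quad s^q(t)\to0\quad\text{for a.e. }t. \tag{21}$$
We distinguish two cases.

*Case 1: $\limsup_q\min_iz_i^q>0$.* By Lemma 4.1 we may assume $p<2$. Choose $\eta>0$ and $n_k\to\infty$ with $\min_iz_i^{n_k}\ge2\eta$ and $z^{n_k}\to\bar z$. By monotonicity, $g(z^q)\to g(\bar z)$. Define $\bar\Phi_t$ with $\bar w=w(\bar z)$.

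We show that $(x^q)$ is a Cauchy sequence. Suppose that it is not. Then, for every sufficiently small $r\in(0,\eta/3)$ and every $k$, there is a first index $m_k>n_k$ with $\|x^{m_k}-x^{n_k}\|_p>r$. The constants below do not depend on $r$.

Let $k$ be large and $n_k\le q\le m_k$. By (21), $\|x^q-x^{n_k}\|_p\le2r$. By (2), the pair $(x^q,\varepsilon_q)$ is $\eta$-regular and $|z^q-\bar z|\le Cr$. Lemma 3.1 and (15) then give, for large $k$,
$$|\Phi_{q,t}-\bar\Phi_t|\le CrD(t)^{p-1}\quad\text{on }J(t),\qquad n_k\le q\le m_k. \tag{22}$$
We claim that, for each $t$ at which the limits in (21) hold,
$$\limsup_k|G_{n_k}(t)|\,|x^{m_k}(t)-x^{n_k}(t)|\le Cr^{p'}D(t)^p. \tag{23}$$

Pass to a subsequence that realizes the upper limit and along which $x^{n_k}(t)\to u$ and $x^{m_k}(t)\to v$. The left side of (23) equals $|\bar\Phi_t(u)|\,|v-u|$, so we may assume $v\ne u$. If $u$ is not one of the values $a_i(t)$, then $H_{n_k}(t)$ is bounded. In that case $\bar\Phi_t(u)=0$ by (21).

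Assume therefore that $u=a_i(t)$. Let $y$ lie strictly between $u$ and $v$ and differ from all the values $a_j(t)$. The steps at $t$ tend to zero, so there are $q_k\in[n_k,m_k]$ with $x^{q_k}(t)\to y$. Then $H_{q_k}(t)$ is bounded and $G_{q_k}(t)\to0$. By (22), $|\bar\Phi_t(y)|\le CrD(t)^{p-1}$. By continuity, the same bound holds at $u$ and at $v$. Every summand of $\bar\Phi_t$ is increasing, and hence
$$\bar w_i|v-u|^{p-1}\le|\bar\Phi_t(v)-\bar\Phi_t(u)|\le CrD(t)^{p-1}.$$
Thus $|v-u|\le Cr^{1/(p-1)}D(t)$. Multiplying by the bound for $|\bar\Phi_t(u)|$ proves (23).

Since $g(z^{m_k})\le g(z^{n_k})$, we have $\nu(z^{n_k})\cdot(z^{m_k}-z^{n_k})\le0$. Lemma 2.3 and (2) yield
$$cr^2\le-\int G_{n_k}(x^{m_k}-x^{n_k})+C\varepsilon_{n_k}.$$
The integrands are dominated by $CD^p$. Fatou's lemma and (23) therefore give $cr^2\le Cr^{p'}$. This is false for small $r$, because $p'>2$.

So $(x^q)$ converges, $z^q\to\bar z$ and $w^q\to\bar w$. After decreasing $\eta$, all pairs are $\eta$-regular. By (15), Lemma 3.2 applies with $\Phi=\bar\Phi_t$ and any $\delta>0$, for $n$ large enough. Hence $G_q\to0$ pointwise, and Lemma 4.1 gives $x^q\to x^*$.

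*Case 2: $\min_iz_i^q\to0$.* By Proposition 3.1 we are in situation (a). Since $\|s^q\|_p\to0$, the sequence converges to a single demand function, say $a_1$. We show that $a_1$ is optimal, by an $L^p$ version of the repulsion argument of Kuhn (1973).

Let $\bar z=d_0(a_1)$ and $R=R_1$, as in Lemma 2.4, and suppose that $\|R\|_{p'}>\nu_1(\bar z)$. By Egorov's theorem and monotone convergence, there are $\alpha>0$, $\beta\in(0,1)$ and a measurable set $S$, with indicator $\chi_S$, such that:

- $\beta\|R\chi_S\|_{p'}>\nu_1(\bar z)$;
- $s^q\to0$ uniformly on $S$;
- at every point of $S$ we have $|R|\ge\alpha$ and $D\le1/\alpha$, and each $|a_j-a_1|$ is either zero or at least $\alpha$.

By (8),
$$x^{q+1}-a_1=V_q/H_q,\qquad V_q=\sum_{j\ge2}w_j^q\,\xi_{\varepsilon_q}(x^q-a_j)^{p-2}(a_j-a_1).$$
For $j\ge2$ we have $w_j^q\to\nu_j(\bar z)\bar z_j^{1-p}$. By uniform continuity, there is $\gamma\in(0,\alpha/2)$ such that, for large $q$, we have $|V_q|\ge\beta|R|$ at all points of $S$ where $|x^q-a_1|\le\gamma$.

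At those points $a_1(t)$ is the nearest demand value. Write $\sigma_q=\xi_{\varepsilon_q}(x^q-a_1)$. For large $q$ we then have
$$H_q\le\sigma_q^{p-2}\sum_jw_j^q=\sigma_q^{p-2}(z_1^q)^{1-p}\big(\nu_1(\bar z)+o(1)\big)\le\sigma_q^{p-2}(z_1^q)^{1-p}\beta\|R\chi_S\|_{p'} .$$

Put $\phi=|R|^{1/(p-1)}$, which is bounded on $S$, and $\pi_q=\inf_S\sigma_q/\phi>0$. We have $z_1^q\ge\pi_q\|\phi\chi_S\|_p$, so $\pi_q\to0$. Since $\|\phi\chi_S\|_p^{p-1}=\|R\chi_S\|_{p'}$, at the points under consideration
$$|x^{q+1}-a_1|\ge\frac{|R|\,\sigma_q^{2-p}(z_1^q)^{p-1}}{\|R\chi_S\|_{p'}}\ge\phi^{p-1}(\pi_q\phi)^{2-p}\pi_q^{p-1}=\pi_q\phi .$$
At the other points of $S$ we have $|x^{q+1}-a_1|\ge\gamma/2\ge\pi_q\phi$ for large $q$. Thus $\pi_{q+1}\ge\pi_q>0$ for all large $q$, contradicting $\pi_q\to0$. By Lemma 2.4, $a_1=x^*$. □

The diagonal scheme $y_n=T^n_{\varepsilon_n}(y_{n-1})$ of Puerto and Rodríguez-Chía (2006, Theorem 4.3) is obtained by using the $n$th smoothing parameter $n$ times. Under the hypotheses of Theorem 4.2(a), it therefore converges without any bound in $W^{1,p}$.

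For the rate when $p<2$ we use the condition
$$\int|a|^p\log^\gamma(e+|a|)<\infty\quad\text{for some }\gamma>0\text{ and all }a\in A\cup\{x^0\}. \tag{24}$$
It holds for functions in any $L^r$ with $r>p$, and in particular for functions in $W^{1,p}(I,\mathbb R^m)$.

**Theorem 4.3** *Assume (L), and assume (24) if $p<2$. Suppose that one of the following holds:*

(i) *$\varepsilon_q=\bar\varepsilon>0$ for all $q$;*

(ii) *the hypotheses of Theorem 4.2 hold, $p\le2$, $x^*\notin A$, $\varepsilon_q=O(\theta^q)$ for some $\theta\in(0,1)$, and $\log\log(e+1/\varepsilon_q)=o(q)$.*

*Then there are $C>0$ and $\rho\in(0,1)$ such that*
$$E_q+\|x^q-x^*\|_p\le C\rho^q\quad\text{for all }q.$$
*If $p<2$ and $x^0,a_1,\dots,a_N$ are bounded, a bound of the same form holds for $\|x^q-x^*\|_\infty$.*

Condition (ii) admits $\varepsilon_q=\varepsilon_0\theta^q$ for every $\theta\in(0,1)$. It also allows $x^*$ to coincide with demand functions on sets of positive measure.

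*Proof* In case (i) put $\theta=1/2$, so that $\varepsilon_q-\bar\varepsilon\le C\theta^q$ in both cases. By Theorems 4.1 and 4.2, $z^q\to z^*$ and $E_q\to0$. The components of $z^*$ are positive, so $(x^*,\bar\varepsilon)$ and all pairs $(x^q,\varepsilon_q)$ are $\eta$-regular for some $\eta$.

At $(x^*,\bar\varepsilon)$ we have $G=0$. Apply Lemma 2.3 at $x^*$, letting $\varepsilon\downarrow0$ in case (ii). Together with Lemma 2.2(b), it gives
$$c\|x^q-x^*\|_p^{\max\{2,p\}}\le\nu(z^*)\cdot(d_{\bar\varepsilon}(x^q)-z^*)\le\nu(z^*)\cdot(z^q-z^*)\le CE_q. \tag{25}$$
For the first assertion it is therefore enough to bound $E_q$.

Next apply Lemma 2.3 at $x^q$, with $h=x^*-x^q$. The integrand $\sum_i(\xi_{\varepsilon_q}(x^q-a_i)+|h|)^{p-2}h^2$ is at least $cH_qh^2$ if $p\ge2$. It is at least $c\min\{H_qh^2,|h|^p\}$ if $p<2$. Young's inequality gives
$$-G_qh-cH_qh^2\le CG_q^2/H_q,\qquad-G_qh-c|h|^p\le C|G_q|^{p'} .$$
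So (20) yields $E_q\le C(Q_q+\int|G_q|^{p'}+\theta^q)$. By Proposition 3.1,
$$E_{q+1}\le(1-c)E_q+C\int|G_q|^{p'}+C\theta^q. \tag{26}$$
For $p\ge2$ the integral term is absent, and the result follows.

Let $p<2$ and put $n=\lceil2q/p'\rceil\le q$. For $k\ge n$, Lemma 3.1, (2) and (25) give $|w^k-w(z^*)|\le C(E_n^{1/2}+\theta^n)$. By (15), Lemma 3.2 applies with $\bar w=w(z^*)$, $\Phi=\bar\Phi_t$ and
$$\delta=C\big(E_n^{1/2}+\theta^{(p-1)n}\big).$$
We may assume $\gamma\le b$ in (24). Then $\min\{1,X\}^{p'}\le X^{\gamma/b}$ for $X\ge0$. Also, $\Lambda_q\le2\log(e+D)\log(e+1/\varepsilon_q)$. From (16) we obtain
$$\int|G_q|^{p'}\le C\delta^{p'}+C\rho_0^{\gamma(q-n)/b}\log^\gamma(e+1/\varepsilon_q)\int D^p\log^\gamma(e+D).$$
The last integral is finite by (24). Furthermore, $q-n\ge(1-2/p')q-1$ and $\log(e+1/\varepsilon_q)=e^{o(q)}$. Substitution in (26) gives constants $c_3,\rho_1\in(0,1)$ and $C_3>0$ such that
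$$E_{q+1}\le(1-c_3)E_q+C_3E_{\lceil2q/p'\rceil}^{\,p'/2}+C_3\rho_1^q. \tag{27}$$

Since $p'>2$, we can choose $B>0$ with $C_3B^{p'/2-1}\le c_3/4$. Choose $q_0\ge1$ so large that $C_3\rho_1^{q_0/2}\le c_3B/4$ and $E_q\le B/2$ for all $q\ge2q_0/p'$. Put
$$\rho=\max\{1-c_3/2,\ \rho_1^{1/2},\ 2^{-1/q_0}\}.$$
Then $E_q\le B\rho^q$ for $2q_0/p'\le q\le q_0$. If this bound holds from $2q_0/p'$ up to some $q\ge q_0$, then (27) gives
$$E_{q+1}\le B\rho^q\big(1-c_3+\tfrac{c_3}4+\tfrac{c_3}4\big)\le B\rho^{q+1}.$$
By induction and (25), the first assertion follows after enlarging $\rho$.

Finally, $\bar\Phi_t(x^*(t))=0$ a.e., and the difference quotients of $\bar\Phi_t$ on $J(t)$ are at least $cD(t)^{p-2}$. So (15) and (16) give
$$|x^q(t)-x^*(t)|\le CD(t)\big(\delta+\rho_0^{\,q-n}\Lambda_q(t)^b\big).$$
If $D$ is bounded, the right side decays geometrically, uniformly in $t$. □

Condition (24) can be avoided by making the smoothing proportional to the size of the data.

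**Corollary 4.1** *Let $p\in(1,2]$, $\theta\in(0,1)$, and let $A\subset X_p$ be any finite noncollinear set. Assume (L). Then either Lemma 2.4 identifies a demand function as the minimizer of $f_0$, or the following scheme converges linearly in $X_p$ to that minimizer: run (9) with the smoothing parameter at $t$ equal to $\varepsilon_0\theta^qW(t)$, where $W=1+|x^0|+\sum_i|a_i|$. Under Rule B, conditions (10) and (11) are imposed with this smoothing.*

*Proof* The measure $W^p\mu$ is finite, and $x\mapsto x/W$ is a linear isometry of $L^p(\mu)$ onto $L^p(W^p\mu)$. Since $\xi_{\varepsilon W}(u)=W\xi_\varepsilon(u/W)$, this isometry preserves the distances, the weights and $Q$. It transforms the scheme into (9) with $\varepsilon_q=\varepsilon_0\theta^q$ and bounded data. Now apply Theorem 4.3(ii). □

We end with three examples. Overshooting for rapidly growing costs is known in the static problem (Chen 1984). The first example shows that it occurs under all the hypotheses of Theorem 4.1 of Puerto and Rodríguez-Chía (2006).

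*Example 4.1* Let $\Omega=[0,1]$, $p\in(1,2]$ and $\varepsilon>0$. Take $a_1\equiv-1$, $a_2\equiv1$ and $x^0\equiv\frac12$. Put
$$\xi_1=\xi_\varepsilon(\tfrac32),\qquad\xi_2=\xi_\varepsilon(\tfrac12),\qquad k=\frac{\log(3\xi_1/\xi_2)}{\xi_1-\xi_2}>0,\qquad g(z)=e^{kz_1}+e^{kz_2}.$$
The function $g$ is smooth and convex, with positive partial derivatives, and the data belong to $W^{1,p}$. At $x^0$ the coefficients of $a_1$ and $a_2$ in (8) have ratio $e^{k(\xi_1-\xi_2)}\xi_2/\xi_1=3$. Hence $T_\varepsilon(\frac12)=-\frac12$ and, by symmetry, $T_\varepsilon(-\frac12)=\frac12$. With unit steps the iteration cycles forever.

The second example shows that, in a simple family of instances with fixed smoothing, (24) is necessary as well as sufficient for linear convergence. The exponent $(2-p)^q$ also appears in an example of Diening et al. (2020).

*Example 4.2* Let $\Omega=[0,1]$, $p<2$, $g(z)=z_1^p+z_2^p$ and $\varepsilon_q=1$. Take $x^0=a_1=0$ and $a_2=a\in X_p$ with $a\ge1$, and use Rule U. Here $w_1=w_2$ and $x^*=a/2$.

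By (8) and induction, $0\le x^q\le a/2$. The functions $u_q=(x^q+1)/a$ satisfy $u_{q+1}\le(2u_q)^{2-p}+1/a\le3u_q^{2-p}$. With $k=3^{1/(p-1)}$, it follows that $u_q\le k\,a^{-(2-p)^q}$. Hence $x^q\le a/4$ on the set $S_q=\{\log a\ge(2-p)^{-q}\log(4k)\}$, and
$$\|x^q-x^*\|_p^p\ge4^{-p}\int_{S_q}a^p .$$
On $S_q\setminus S_{q+1}$ we have $\log(e+a)\le C(2-p)^{-q}$. If the convergence is linear, summation over $q$ therefore gives (24) for small $\gamma$.

The third example shows that the restriction $p\le2$ in Theorem 4.3(ii) cannot be dropped.

*Example 4.3* Let $p>2$, let $X_p$ be $\mathbb R^2$ with the $l_p$ norm, and take $A=\{(\pm1,0),(0,\pm1)\}$ and $g(z)=\sum_iz_i$. By symmetry, $x^*=0$ and $\nabla f_\varepsilon(0)=0$. By (6), the Hessian of $f_\varepsilon$ at $x$ is jointly continuous near $(x,\varepsilon)=(0,0)$ and vanishes at that point. Also, $H\ge c$ nearby. Thus $\|T_\varepsilon(x)-x\|_p=o(\|x\|_p)$ as $(x,\varepsilon)\to(0,0)$.

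Use Rule B with $\varepsilon_q\to0$, where $x^0\ne0$ and $\varepsilon_0$ are small. Then (11) holds, and by descent the iterates stay near the origin. They therefore never vanish, and $\|x^{q+1}\|_p/\|x^q\|_p\to1$. The convergence is not linear.

## 5 Final remarks

Once the step rule guarantees descent, the hyperbolic Weiszfeld algorithm needs no regularity of the trajectories. This covers demand functions with jumps, such as seasonal demands and the step functions in Example 4.2 of Puerto and Rodríguez-Chía (2006), which do not belong to $W^{1,p}$. Under the hypotheses of Corollary 4.1, one application of (8) for each value of the smoothing parameter is enough to solve the unsmoothed problem to accuracy $\delta$ in $O(\log(1/\delta))$ iterations.

The constants in our rates depend on the instance. We give no rate for the unsmoothed problem when its solution is a demand function, since that case is decided by Lemma 2.4. The case $p=1$ and vanishing smoothing for collinear data are not treated. We do not know whether (11) and the Lipschitz condition can both be weakened in Theorem 4.2(b).

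## Appendix

**Lemma 5.1**

(1) *If $g$ is differentiable and quasiconvex, then $g(y)\le g(z)$ implies $\nabla g(z)\cdot(y-z)\le0$. If $\varphi$ is differentiable and quasiconcave, then $\nabla\varphi(u)\cdot(v-u)<0$ implies $\varphi(v)<\varphi(u)$.*

(2) *The space $L^p(\mu;\mathbb R^2)$ is uniformly convex. In particular, it is reflexive and strictly convex, and weak convergence together with convergence of the norms implies strong convergence.*

(3) *If $p\le2$ and $0<W\in X_p$, then $\|h\|_p^2\le\|W\|_p^{2-p}\int W^{p-2}h^2$.*

(4) *If $A$ is noncollinear, there is $c>0$ such that every line of $X_p$ is at distance at least $c$ from some $a_i$.*

*Proof* Assertion (1) follows by one-sided differentiation along the segment; see Bazaraa and Shetty (1979, Theorem 3.5.4). Assertion (2) is the theorem of Clarkson (1936) for complex $L^p$, with its standard consequences. Assertion (3) is Hölder's inequality applied to $|h|^p=(W^{p-2}h^2)^{p/2}W^{p(2-p)/2}$. If (4) failed, a linearly independent pair $a_j-a_i$, $a_k-a_i$ would be a limit of linearly dependent pairs, which is impossible. □

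**Lemma 5.2** *Let $u,v\in\mathbb R$.*

(1) *For $\varepsilon>0$ we have $\psi_\varepsilon'(u)=\xi_\varepsilon(u)^{p-4}((p-1)u^2+\varepsilon^2)$. Hence $\psi'_\varepsilon(u)/\xi_\varepsilon(u)^{p-2}$ lies between $1$ and $p-1$.*

(2) *Let $p<2$, $\varepsilon>0$, $u\ne v$ and $m=\max\{\xi_\varepsilon(u),\xi_\varepsilon(v)\}$. Then*
$$(p-1)m^{p-2}\le\frac{\psi_\varepsilon(v)-\psi_\varepsilon(u)}{v-u}\le(3-p)m^{p-2}.$$

(3) *For $p<2$ and $\varepsilon,\varepsilon'\ge0$, we have $|\psi_\varepsilon(u)-\psi_{\varepsilon'}(v)|\le4\,|(u,\varepsilon)-(v,\varepsilon')|^{p-1}$.*

*Proof* Assertion (1) is a computation. It gives the lower bound in (2), because $\xi_\varepsilon\le m$ between $u$ and $v$.

Let $U,V\in\mathbb R^2$ with $0<r=|V|\le|U|=1$. By concavity, $r^{p-1}-r\le(2-p)(1-r)$. Therefore
$$\big|r^{p-2}V-U\big|\le|V-U|+r^{p-1}-r\le(3-p)|V-U| .$$
By homogeneity, symmetry and continuity, for all $U\ne V$,
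$$\big||V|^{p-2}V-|U|^{p-2}U\big|\le(3-p)\max\{|U|,|V|\}^{p-2}|V-U|\le4|V-U|^{p-1}.$$
Taking $U=(u,\varepsilon)$ and $V=(v,\varepsilon')$ proves (3) and the upper bound in (2). □
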